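\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\S{\mathcal S}\def\B{\mathbb B}\def\E{\mathbb E}\def\R{\mathbb R}\def\P{\mathbb P}\def\cE{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Heavy Gradients, Light Losses:\\ Minimax Rates for Stochastic Convex Optimization\\ under Two Moment Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vural, Yu, Balasubramanian, Volgushev and Erdogdu showed that mirror descent attains the minimax rate $T^{-\kappa/(1+\kappa)}$ when stochastic gradients have only $1+\kappa$ moments. In their hard instances the losses are as heavy-tailed as the gradients. We determine how far the rate improves when the convex sample losses have $s$ moments. On the cube we find the minimax error, up to constants, for every dimension, horizon, $\ell_q$ gradient norm and pair of moment bounds. With Euclidean gradient bounds, the dimension-free exponent becomes $(1+\kappa)/4$ for losses of finite variance and $(1+\kappa)/(3+\kappa)$ for bounded losses. A mirror descent method that skips some gradients attains these rates without reading a function value, and the lower bounds hold even if each loss is revealed in full. For bounded losses the exponent is unstable under perturbations of the domain: it is $1/2$ on the Euclidean ball and $(1+\kappa)/(3+\kappa)$ on bodies arbitrarily close to it.
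\end{abstract}

\section{Introduction}

Let $F$ be a random convex function on a convex body $\S\subset\R^d$. We study the problem
\begin{equation}
\underset{x\in\S}{\text{minimize}}\quad f(x):=\E F(x),
\end{equation}
where a query returns the value and a subgradient of a fresh copy of $F$. Vural et al.~\cite{VYB22} assume that the subgradient has a bounded moment of order $1+\kappa\le2$. They prove that stochastic mirror descent (SMD) has error of order $T^{-\kappa/(1+\kappa)}$ after $T$ queries, and they give matching lower bounds on the cube with explicit dependence on $d$.

Their moment assumption constrains only one of the oracle's two outputs. The lower bounds use convex losses that are usually zero and occasionally enormous, so that every loss moment of order above $1+\kappa$ diverges with $T$. Yet a heavy-tailed gradient need not come with a heavy-tailed loss. Take $F(x)=-\log(x+\xi)$ on $[0,1]$, where $\P(\xi\le u)=u^{3/2}$ for $u\in[0,1]$. This loss has all moments, while $F'(0)$ has infinite variance. Logarithmic losses of this kind occur in likelihood estimation and portfolio selection. This leads to two questions.
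\begin{itemize}[leftmargin=0.4in]
\item[] How much of the slow rate is caused by the tails of the gradient, and so survives when the loss has light tails?
\item[] Can a first-order method recover the rest?
\end{itemize}
We answer both when the loss has a bounded moment of order $s\in(1,\infty]$. Table~\ref{tab} shows the simplest cases.

\begin{table}[h]\centering
\begin{tabular}{lll}\toprule
Domain & Loss & Minimax error\\\midrule
cube & unrestricted \cite{VYB22} & $T^{-\kappa/(1+\kappa)}$\\
cube or ball & finite variance & $\min\{T^{-(1+\kappa)/4},\ d^{1/2}T^{-1/2}\}$\\
cube & bounded & $\min\{T^{-(1+\kappa)/(3+\kappa)},\ d^{(1-\kappa)/4}T^{-1/2}\}$\\
ball & bounded & $T^{-1/2}$\\
worst body between balls of radii $1-\varrho$ and $1$ & bounded & $T^{-1/2}+(\varrho^2/T)^{(1+\kappa)/(3+\kappa)}$\\\bottomrule
\end{tabular}
\caption{Rates up to universal constants. Gradients are measured in $\ell_2$, and the moment bounds and the Euclidean radius of the domain equal $1$.}\label{tab}
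\end{table}

\begin{itemize}
\item Theorem~\ref{th:up} gives an upper bound for every convex body and a general class of mirror maps. It contains the rate of \cite[Theorem 1]{VYB22} and improves its exponent in the cases of the table. For losses of finite variance it is $O(\sqrt{d/T})$ on every body, with no logarithm and no dependence on the size of the gradients.
\item Theorems~\ref{th:low} and~\ref{th:cube} give matching lower bounds on the cube, for every $\ell_q$ norm and all values of the parameters. They apply to methods that see the entire sample losses.
\item Theorem~\ref{th:round} constructs nearly round bodies on which bounded losses are polynomially harder than on the ball, and finds the sharp dependence on the distance to the ball.
\end{itemize}

\subsection{Related work}
The exponent $\kappa/(1+\kappa)$ goes back to \cite{NY83}. The closest work to ours is \cite{VYB22}, which extends the finite-variance bounds of \cite{ABRW12}. Later papers obtain this exponent for unmodified gradient and mirror descent \cite{FHL25,Liu26} and study high-probability rates \cite{ZWZ26}. Liu~\cite{Liu25} adds a directional moment bound on the gradient noise, also of order $1+\kappa$, which improves the coefficient of $T^{-\kappa/(1+\kappa)}$. We are not aware of earlier minimax rates under moment conditions of different orders on the loss and the gradient.

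For bounded convex losses observed in full, continuous exponential weights gives error $O(\sqrt{d\log T/T})$; see \cite{Bub11}. Theorem~\ref{th:up} removes the logarithm from the optimization error, uses one subgradient per loss, and needs only a second moment at each point.

Several ingredients are borrowed. Van Erven et al.~\cite{ESKK21} discard rounds with large gradients in online optimization. Bounding the effect of a rare event by H\"older's inequality is standard in robust mean estimation \cite{LM19}. Self-concordant barriers were used as regularizers in \cite{AHR08}, and the entropic barrier is due to \cite{BE15}. Our update is regularized dual averaging \cite{Xia10} with the weights of \cite{LSB12}. The linear hard instances combine the coordinate sampling of \cite{ABRW12} with the rare large samples of \cite{VYB22}.

\medskip\noindent\textbf{Outline of the paper.}
Section~\ref{sec:pre} introduces the oracle, mirror maps and barriers. Section~\ref{sec:up} presents the method and its rate, and Section~\ref{sec:low} the lower bounds. Section~\ref{sec:disc} lists open questions. The appendices contain the proofs.

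\section{Oracles, Mirror Maps and Barriers: Preliminaries}\label{sec:pre}

Throughout, $\S$ is compact and convex with nonempty interior, and $\B_q(R)$ is the centered $\ell_q$ ball of radius $R$. We fix $\kappa\in[0,1]$, $q\in[1,\infty]$, $s\in(1,\infty]$ and $\sigma,B>0$, and write
\[
p:=1+\kappa,\qquad \theta:=1-1/s,\qquad 1/q+1/q^\star=1 .
\]

\begin{assumption}[Convex sample oracle]\label{as}
At the $t$-th query $x_t\in\S$ the oracle returns $(F_t(x_t),G_t(x_t))$, where the $(F_t,G_t)$ are independent copies of a jointly measurable pair $(F,G)$ with the following properties.
\begin{enumerate}
\item \textbf{Convex samples:} $F$ is continuous and convex on $\S$, $\E F=f$, and $F(y)\ge F(x)+\ip{G(x)}{y-x}$ for all $x,y\in\S$.
\item \textbf{Gradient moment:} $\E\|G(x)\|_q^{p}\le\sigma^{p}$ for each $x\in\S$.
\item \textbf{Loss moment:} $\|F(x)-F(y)\|_{L^s}\le B$ for each $x,y\in\S$.
\end{enumerate}
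\end{assumption}

\begin{remark}\label{rem:as}
The first two items imply Assumption~1 of \cite{VYB22} when $\kappa>0$, and the hard instances of that paper satisfy them. They also make $f$ Lipschitz. The third item holds if $\|F(x)\|_{L^s}\le B/2$ at each $x$; no moment of $\sup_x|F(x)|$ is assumed. For $s=\infty$, continuity gives $\max F-\min F\le B$ almost surely.
\end{remark}

\noindent\textbf{Mirror maps.} Let $D_\Psi(y,x):=\Psi(y)-\Psi(x)-\ip{\nabla\Psi(x)}{y-x}$. The function $\Gamma(n)$ below plays the role of the usual mirror descent guarantee after $n$ steps with gradients of norm at most one.

\begin{definition}[Rate of a mirror map]
Let $\Psi:\R^d\to\R$ be convex and differentiable, with $\max_\S\Psi-\min_\S\Psi\le1$. A function $\Gamma:(0,\infty)\to(0,\infty)$ is a \emph{rate} of $\Psi$ if $\sqrt n\,\Gamma(n)$ is nondecreasing and
\[
\|x-y\|_{q^\star}\le\Gamma(n)\big(1+nD_\Psi(y,x)\big)\qquad\text{for all }x,y\in\S,\ n>0 .
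\]
\end{definition}

For the cube, the relevant function is
\begin{equation}\label{eq:gamma}
\Gamma_q(n):=R\cdot\begin{cases}
d^{1-1/q}, & n\le1,\\
d^{1-1/q}n^{-1/2}, & q\ge2,\ n\ge1,\\
(d/n)^{1-1/q}, & q\le2,\ 1\le n\le d,\\
(d/n)^{1/2}, & q\le2,\ n\ge d.
\end{cases}
\end{equation}

\begin{proposition}\label{pr:rate}
\begin{enumerate}[label=\roman*)]
\item Let $r\ge2$. If $D_{\Psi_0}(y,x)\ge\|x-y\|_{q^\star}^r/r$ and $\max_\S\Psi_0-\min_\S\Psi_0\le R_0^r/r$, then $r\Psi_0/R_0^r$ has rate $R_0n^{-1/r}$.
\item The map $\|x\|_2^2/(R^2d)$ has rate $2\Gamma_q$ on $\B_\infty(R)$. For $q\ge2$ this holds on every $\S\subseteq\B_2(R\sqrt d)$.
\end{enumerate}
\end{proposition}

\noindent\textbf{Barriers.} Let $\Phi$ be a $\nu$-self-concordant barrier for a convex body $K$. For $x\in\operatorname{int}K$ put $\|h\|_x^2:=\ip{h}{\nabla^2\Phi(x)h}$, and let $\|\cdot\|_x^*$ be the dual norm. We use three standard facts \cite[Sections 5.1 and 5.3]{Nes18}.
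\begin{enumerate}[label=(B\arabic*),leftmargin=0.6in]
\item $D_\Phi(y,x)\ge\|y-x\|_x-\log(1+\|y-x\|_x)$.
\item $x+h\in K$ whenever $\|h\|_x\le1$.
\item $e^{-\Phi/\nu}$ is concave. Hence $\Phi(\frac{x+y}2)\le\Phi(x)+\nu\log2$ for all $y\in K$.
\end{enumerate}
The function $-\log(1-\|x\|_2^2)$ is such a barrier for $\B_2(1)$, with $\nu=1$. The \emph{entropic barrier} of $\S$ is the Fenchel conjugate of $w\mapsto\log\int_\S e^{\ip wy}dy$. It is a self-concordant barrier with $\nu=d$ \cite{BE15,Che23}. Its local norm converts moments of the loss into moments of the gradient, at no cost in the dimension.

\begin{proposition}\label{pr:local}
Under Assumption~\ref{as}, the entropic barrier satisfies $\big\|\,\|G(x)\|_x^*\big\|_{L^s}\le8B$ for each $x\in\operatorname{int}\S$.
\end{proposition}

\section{Convergence of Mirror Descent with Skipped Gradients}\label{sec:up}

A \emph{potential} is a differentiable, strictly convex function $\psi$ on a bounded open convex set $U\supseteq\operatorname{int}\S$ that tends to infinity at $\partial U$. Its stability function is
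\[
S_\eta(x,g):=\sup_{y\in\S\cap U}\big\{\ip g{x-y}-D_\psi(y,x)/\eta\big\}\ \ge0 .
\]
Given parameters $\epsilon,\mu>0$, define
\[
W_t:=\frac{t(t+1)}2,\qquad \eta_t:=\frac t{\mu W_t}\le\frac2{\mu t},\qquad \epsilon_t:=\frac{\epsilon T}t,\qquad \tau_t:=\epsilon_t\Big(\frac B{\epsilon_t}\Big)^{1/\theta}.
\]
For $t=1,\dots,T$ the method computes
\begin{equation}\label{eq:alg}\tag{SKIP}
x_t=\argmin_{x\in\S\cap U}\Big\{\sum_{j<t}j\ip{\hat g_j}x+\mu W_t\psi(x)\Big\},\qquad
\hat g_t=G_t(x_t)\,\mathbf 1\big\{S_{\eta_t}(x_t,G_t(x_t))\le\tau_t\big\},
\end{equation}
and it returns $\bar x_T=W_T^{-1}\sum_t t\,x_t$. The values $F_t(x_t)$ are never used.

\begin{theorem}\label{th:up}
Let Assumption~\ref{as} hold, let $\Psi$ have rate $\Gamma$, and let $\Phi$ be the entropic barrier of $\S$. Define
\begin{equation}\label{eq:E}
\cE_T(\Gamma):=\sup_{0<\pi\le1}\ \min\Big\{\sigma\,\pi^{\frac\kappa{1+\kappa}}\,\Gamma(\pi T),\ \ B\,\pi^{1-\frac1s}\min\Big(1,\sqrt{\tfrac d{\pi T}}\Big)\Big\}.
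\end{equation}
Then \eqref{eq:alg} with $\psi=\Phi+d\,\Psi$, $\epsilon=\cE_T(\Gamma)$ and $\mu=128\epsilon/d$ satisfies
\[
\E f(\bar x_T)-\min_\S f\le536\,\cE_T(\Gamma).
\]
\end{theorem}

To read \eqref{eq:E}, think of an oracle whose losses are nonzero with probability $\pi$. The method sees about $\pi T$ informative samples, and each moment condition limits how large these can be.

For the mirror maps of \cite[Theorem 1]{VYB22}, Proposition~\ref{pr:rate} with $r=(1+\kappa)/\kappa$ makes the first entry equal to $R_0\sigma T^{-\kappa/(1+\kappa)}$, which is the bound of that theorem. For $s\ge2$ the second entry is at most $B\sqrt{d/T}$, whatever $\sigma$ is. Together the two conditions can give more than either gives alone.

\begin{corollary}\label{cor}
On the domains of Proposition~\ref{pr:rate}(ii), \eqref{eq:alg} attains error $1072\,\cE_T(\Gamma_q)$. With $L:=R\sigma d^{1-1/q}$, the following hold.
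\begin{enumerate}[label=\roman*)]
\item If $q\le1+\kappa$, $s\le2$ and $T\ge d$, then
\[
\cE_T(\Gamma_q)=\min\big\{R\sigma(d/T)^{\frac\kappa{1+\kappa}},\ B(d/T)^{1-\frac1s}\big\}.
\]
\item If $q\ge2$ and $s=2$, then
\[
\cE_T(\Gamma_q)=\min\big\{LT^{-\frac\kappa{1+\kappa}},\ \ L^{\frac{1+\kappa}2}B^{\frac{1-\kappa}2}T^{-\frac{1+\kappa}4},\ \ B\sqrt{d/T},\ \ B\big\}.
\]
\item If $q\ge2$, $s\ge2$, $\kappa<1$ and $B=L$, then $\cE_T(\Gamma_q)=L\min\{T^{-\beta},\,d^{\gamma}T^{-1/2}\}$, where
\[
\beta=\frac{1-1/s}{1+2/p-2/s},\qquad \gamma=\frac{1/p-1/2}{2(1/p-1/s)} .
\]
\end{enumerate}
\end{corollary}

\begin{remark}
As $s$ goes from $2$ to $\infty$, $\beta$ increases from $(1+\kappa)/4$ to $(1+\kappa)/(3+\kappa)$. For $\kappa<1$ it lies strictly between $\kappa/(1+\kappa)$ and $1/2$. It is positive even at $\kappa=0$, where the gradient is merely integrable.
\end{remark}

\subsection{The role of skipping}

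As an illustration, take $q=s=2$ and $\sigma=B=1$ on a domain of unit Euclidean radius, and skip gradients of norm above $\lambda$. This can bias the gradient by order $\lambda^{-\kappa}$, which is the amount charged by the usual analysis of truncation. We instead charge a skipped round its actual loss $F_t(x_t)-F_t(x^\star)$. Such rounds have probability at most $\lambda^{-p}$, so by Cauchy--Schwarz they cost at most $\lambda^{-p/2}$. The remaining gradients have second moment at most $\lambda^{2-p}$. Balancing $\lambda^{-p/2}$ with $\sqrt{\lambda^{2-p}/T}$ gives $T^{-p/4}$.

A sharper analysis of SMD would not give the improvement. In the next example the optimal error is of order $T^{-1/2}$, while SMD keeps its slow rate.

\begin{proposition}\label{pr:smd}
Let $\S=[-1,1]$, $\sigma=B=1$ and $s=\infty$. Let $\Psi:\R\to\R$ be strictly convex and continuously differentiable, with $\Psi'$ onto. There is $c_\Psi>0$ with the following property. For every $T$, constant step size $\eta>0$ and initial point $x_0$, some oracle satisfying Assumption~\ref{as} makes the average of the projected SMD iterates $x_0,\dots,x_{T-1}$ have expected error at least $c_\Psi T^{-\kappa/(1+\kappa)}$.
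\end{proposition}

\section{Information-theoretic Lower Bounds}\label{sec:low}

Define the minimax error
\[
\epsilon_T^*(\S):=\inf_M\ \sup_{(F,G)}\ \E\big[f(\bar x_T)-\min_\S f\big].
\]
Here $M$ ranges over randomized methods that make $T$ queries and output $\bar x_T\in\S$, and $(F,G)$ ranges over the oracles of Assumption~\ref{as}. Every lower bound below remains true if $M$ is given the functions $F_1,\dots,F_T$ in full.

\begin{theorem}\label{th:low}
The following hold for all $d,T\ge1$ and $R,\sigma,B>0$.
\begin{enumerate}
\item If $q\le2$, $s\in(1,\infty]$ and $\S=\B_\infty(R)$, then
\[
\epsilon_T^*(\S)\ge\tfrac1{32}\,\cE_T(\Gamma_q).
\]
\item If $q\ge2$, $s\in(1,\infty)$ and $\B_\infty(R)\subseteq\S\subseteq\B_2(R\sqrt d)$, then
\[
\epsilon_T^*(\S)\ge\tfrac1{68\sqrt s}\,\cE_T(\Gamma_q).
\]
\end{enumerate}
\end{theorem}

Thus Corollary~\ref{cor} is optimal in these cases, up to a universal constant in the first and a constant depending only on $s$ in the second. On the cube, only bounded losses with $q>2$ remain. There the rate is different.

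\begin{theorem}\label{th:cube}
Let $q\ge2$, $s=\infty$ and $\S=\B_\infty(R)$. Then $\cE_T'/32\le\epsilon_T^*(\S)\le96\,\cE_T'$, where
\[
\cE_T':=\sup_{0<\pi\le1}\ \sup_{k\in[1,d]}\ \pi\,\min\big\{R\sigma\pi^{-1/p}k^{1/q^\star},B\big\}\,\min\Big\{1,\sqrt{\tfrac d{\pi Tk}}\Big\}.
\]
If $B=L=R\sigma d^{1-1/q}$, the supremum of $\cE_T'/L$ over $d$ is $T^{-\min\{1/2,\ p/(p+q^\star)\}}$.
\end{theorem}

For $q=2$ and finite $s$, Theorem~\ref{th:low} shows that the ball is as hard as its inscribed cube. For bounded losses the ball is much easier, but this advantage disappears under small changes to its boundary.

\begin{theorem}\label{th:round}
Let $q=2$, $s=\infty$, $\sigma=B=1$ and $\varrho\in[0,1]$. Put
\[
\epsilon:=T^{-1/2}+(\varrho^2/T)^{\frac{1+\kappa}{3+\kappa}} .
\]
\begin{enumerate}
\item In any dimension, every convex body with $\B_2(1-\varrho)\subseteq\S\subseteq\B_2(1)$ has $\epsilon_T^*(\S)\le40\,\epsilon$.
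\item In some dimension, there is a symmetric such body with $\epsilon_T^*(\S)\ge\epsilon/1024$.
\end{enumerate}
\end{theorem}

\begin{remark}
The worst-case exponent is therefore $1/2$ at $\varrho=0$ and $(1+\kappa)/(3+\kappa)$ at every fixed $\varrho>0$. Linear losses cannot show this. For $\varrho\le1/2$, a linear loss that varies by at most $1$ on $\S$ has gradient norm at most $1$, so gradient descent attains $T^{-1/2}$. Our example gives the body a face that is a small cube, and uses losses that are steep only near that face.
\end{remark}

\section{Discussion}\label{sec:disc}

For convex sample losses and Euclidean gradient bounds, the exponent $\kappa/(1+\kappa)$ of \cite{VYB22} reflects heavy tails in both the loss and the gradient. If the loss has finite variance, the rate is $T^{-1/2}$ in each fixed dimension. Uniformly over the dimension, heavy gradients still slow every method, and even bounded losses raise the exponent on the cube only to $(1+\kappa)/(3+\kappa)$. Some questions remain.
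\begin{enumerate}
\item Our method is tuned using the moment bounds. Can \eqref{eq:E} be attained without knowing them?
\item Our guarantees hold in expectation. What is the optimal dependence on a confidence level?
\item Which geometric quantity governs bounded losses on a general body? By Theorem~\ref{th:round}, it cannot be stable under replacing the norm of the body with an equivalent one.
\end{enumerate}

\begin{thebibliography}{ABRW12}\small
\bibitem[ABRW12]{ABRW12} A. Agarwal, P. Bartlett, P. Ravikumar and M. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. \emph{IEEE Trans. Inform. Theory}, 2012.
\bibitem[AHR08]{AHR08} J. Abernethy, E. Hazan and A. Rakhlin. Competing in the dark: an efficient algorithm for bandit linear optimization. \emph{COLT}, 2008.
\bibitem[BE15]{BE15} S. Bubeck and R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. \emph{COLT}, 2015.
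\bibitem[Bub11]{Bub11} S. Bubeck. \emph{Introduction to Online Optimization}. Lecture notes, 2011.
\bibitem[Che23]{Che23} S. Chewi. The entropic barrier is $n$-self-concordant. \emph{Geometric Aspects of Functional Analysis}, 2023.
\bibitem[ESKK21]{ESKK21} T. van Erven, S. Sachs, W. Koolen and W. Kot{\l}owski. Robust online convex optimization in the presence of outliers. \emph{COLT}, 2021.
\bibitem[FHL25]{FHL25} I. Fatkhullin, F. H\"ubler and G. Lan. Can SGD handle heavy-tailed noise? Preprint, 2025.
\bibitem[Liu25]{Liu25} Z. Liu. Clipped gradient methods for nonsmooth convex optimization under heavy-tailed noise: a refined analysis. Preprint, 2025.
\bibitem[Liu26]{Liu26} Z. Liu. In-expectation convergence of stochastic gradient methods under heavy-tailed noise. arXiv:2606.00520.
\bibitem[LM19]{LM19} G. Lugosi and S. Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. \emph{Found. Comput. Math.}, 2019.
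\bibitem[LSB12]{LSB12} S. Lacoste-Julien, M. Schmidt and F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. Preprint, 2012.
\bibitem[LV07]{LV07} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 2007.
\bibitem[Nes18]{Nes18} Y. Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2018.
\bibitem[NY83]{NY83} A. Nemirovsky and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[VYB$^+$22]{VYB22} N. M. Vural, L. Yu, K. Balasubramanian, S. Volgushev and M. A. Erdogdu. Mirror descent strikes again: optimal stochastic convex optimization under infinite noise variance. \emph{COLT}, 2022.
\bibitem[Xia10]{Xia10} L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. \emph{JMLR}, 2010.
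\bibitem[ZWZ$^+$26]{ZWZ26} H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin. Sharp high-probability statistical rates for heavy-tailed nonsmooth convex optimization. arXiv:2610.00260.
\end{thebibliography}

\appendix
\section{Proofs for Section~\ref{sec:pre}}

\subsection{Proof of Proposition~\ref{pr:rate}}
In both parts, the bound on the range of $\Psi$ and the monotonicity of $\sqrt n\,\Gamma(n)$ are immediate. Write $z=x-y$ and $D=D_\Psi(y,x)$.

(i) Here $D\ge(\|z\|_{q^\star}/R_0)^r$. Apply $u\le1+u^r$ to $u=n^{1/r}\|z\|_{q^\star}/R_0$.

(ii) Here $\|z\|_2=R\sqrt{dD}\le R\sqrt{d/n}\,(1+nD)$. For $q\ge2$, combine this and $\|z\|_2\le2R\sqrt d$ with $\|z\|_{q^\star}\le d^{1/2-1/q}\|z\|_2$. For $q\le2$ we have $\|z\|_\infty\le2R$. The ranges $n\le1$, $1\le n\le d$ and $n\ge d$ follow respectively from
\[
\|z\|_{q^\star}\le2Rd^{1/q^\star},\qquad \|z\|_{q^\star}\le\|z\|_2^{2/q^\star}(2R)^{1-2/q^\star},\qquad \|z\|_{q^\star}\le\|z\|_2 .\tag*{\qed}
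\]

\subsection{Proof of Proposition~\ref{pr:local}}
Let $Y$ be independent of $(F,G)$, with density proportional to $e^{\ip{\nabla\Phi(x)}y}$ on $\S$. By Fenchel duality, $Y$ has mean $x$ and covariance $\nabla^2\Phi(x)^{-1}$. For a fixed $g\neq0$, the variable $Z=\ip g{Y-x}/\|g\|_x^*$ is therefore log-concave with mean $0$ and variance $1$. The density of such a variable is at most $1$ \cite[Lemma 5.5]{LV07}. Hence $\E|Z|\ge\int_0^{1/2}(1-2u)\,du=1/4$, and $\E Z_+\ge1/8$. Taking $g=G(x)$ and using the subgradient inequality,
\[
\|G(x)\|_x^*\le8\,\E_Y\ip{G(x)}{Y-x}_+\le8\,\E_Y|F(Y)-F(x)| .
\]
Minkowski's integral inequality and the loss moment bound finish the proof.\qed

\section{Proofs for Section~\ref{sec:up}}

\subsection{Auxiliary results}
For $0\le a\le1/2$ we have $\sup_{u\ge0}\{au-u+\log(1+u)\}=-a-\log(1-a)\le a^2$. So if $\psi$ is a barrier plus a convex function, (B1) gives
\begin{equation}\label{eq:stab}
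\eta\|g\|_x^*\le\tfrac12\quad\Longrightarrow\quad S_\eta(x,g)\le\eta\,(\|g\|_x^*)^2 .
\end{equation}
All our upper bounds follow from the next lemma.

\begin{lemma}\label{lem}
Let Assumption~\ref{as} hold, and let $\psi$ be a potential with $\psi(\frac{x+y}2)\le\psi(x)+\nu$ for all $x\in\S\cap U$ and $y\in\S$. Suppose that for each $x\in\S\cap U$ there is a random variable $X\ge1$ with $\E X\le3$ such that, almost surely, for each $t\le T$,
\begin{equation}\label{eq:cond}
BX^{-\theta}>\epsilon_t\quad\Longrightarrow\quad S_{\eta_t}(x,G(x))\le\epsilon_tX .
\end{equation}
Then \eqref{eq:alg} satisfies $\E f(\bar x_T)-\min_\S f\le24\epsilon+2\mu\nu$.
\end{lemma}

\begin{proof}
\emph{One round.} Fix $x$ and write $S=S_{\eta_t}(x,G(x))$. If the premise of \eqref{eq:cond} fails, then $\tau_t\le\epsilon_tX$. So $\min(S,\tau_t)\le\epsilon_tX$ in all cases. Taking expectations and applying Markov's inequality gives
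\begin{equation}\label{eq:round}
\E[S\,\mathbf 1\{S\le\tau_t\}]\le3\epsilon_t,\qquad B\,\P(S>\tau_t)^\theta\le B(3\epsilon_t/\tau_t)^\theta\le3\epsilon_t .
\end{equation}

\emph{Summing over rounds.} Let $H_t(y)=\sum_{j\le t}j\,(\ip{\hat g_j}y+\mu\psi(y))$ and $m_t=\min_{\S\cap U}H_t$, with $H_0=0$. The point $x_t$ minimizes $H_{t-1}+t\mu\psi$. By first-order optimality, every $y\in\S\cap U$ satisfies
\begin{align*}
H_t(y)&\ge H_{t-1}(x_t)+t\mu\psi(x_t)+\mu W_tD_\psi(y,x_t)+t\ip{\hat g_t}y\\
&\ge m_{t-1}+t\big[\mu\psi(x_t)+\ip{\hat g_t}{x_t}-S_{\eta_t}(x_t,\hat g_t)\big].
\end{align*}
Minimize over $y$, sum over $t$, and use $m_T\le H_T(u)$. For every $u\in\S\cap U$,
\begin{equation}\label{eq:regret}
\sum_tt\big[\ip{\hat g_t}{x_t-u}+\mu\psi(x_t)-\mu\psi(u)\big]\le\sum_tt\,S_{\eta_t}(x_t,\hat g_t).
\end{equation}
Let $u$ be the deterministic minimizer of $f_\mu:=f+\mu\psi$, and put $\Delta_t=F_t(x_t)-F_t(u)$. Convexity of $F_t$ gives
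\[
\ip{\hat g_t}{x_t-u}\ge\Delta_t-|\Delta_t|\,\mathbf 1\{\text{round $t$ is skipped}\}.
\]
Given the past, $\Delta_t$ has mean $f(x_t)-f(u)$ and $L^s$ norm at most $B$. By H\"older's inequality and \eqref{eq:round}, the subtracted term has conditional mean at most $3\epsilon_t$. So does $S_{\eta_t}(x_t,\hat g_t)$, because $S_\eta(x,0)=0$. Taking expectations in \eqref{eq:regret} and using Jensen's inequality,
\[
\E f_\mu(\bar x_T)-f_\mu(u)\le\frac1{W_T}\sum_t6t\epsilon_t=\frac{6\epsilon T^2}{W_T}\le12\epsilon .
\]

\emph{Removing the potential.} Let $x^\star$ minimize $f$ on $\S$. For every $x\in\S\cap U$,
\[
f_\mu(u)\le f_\mu\big(\tfrac{x+x^\star}2\big)\le f_\mu(x)-\tfrac12\big(f(x)-f(x^\star)\big)+\mu\nu .
\]
Set $x=\bar x_T$ and take expectations.
\end{proof}

The last step is a form of the central path estimate from interior-point theory. It never evaluates the barrier near $x^\star$, which is why no logarithm appears.

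\subsection{Proof of Theorem~\ref{th:up}}
By (B3), $\psi=\Phi+d\,\Psi$ satisfies the midpoint condition of Lemma~\ref{lem} with $\nu=2d$. Also $\eta_t\le d/(64\epsilon t)$. Fix $x$, write $g=G(x)$, and set
\[
X=\max\big\{1,\ (\|g\|_q/\sigma)^p,\ (\|g\|_x^*/(8B))^s\big\},\qquad \pi=1/X,
\]
omitting the third entry if $s=\infty$. By Proposition~\ref{pr:local}, $\E X\le3$, and almost surely
\[
\|g\|_q\le\sigma\pi^{-1/p},\qquad \|g\|_x^*\le8B\pi^{-1/s}.
\]
To verify \eqref{eq:cond}, suppose $B\pi^\theta>\epsilon_t$. Since $\epsilon_t\ge\epsilon$, the definition \eqref{eq:E} at this $\pi$ leaves two cases.

\emph{Case 1: $\sigma\pi^{1-1/p}\Gamma(\pi T)\le\epsilon$.} Put $n=\pi t^2/T$. Then $\Gamma(n)\le(T/t)\Gamma(\pi T)$, so $\|g\|_q\Gamma(n)\le\epsilon_tX$. Therefore
\[
\ip g{x-y}\le\epsilon_tX\big(1+nD_\Psi(y,x)\big)=\epsilon_tX+\epsilon t\,D_\Psi(y,x).
\]
As $D_\psi/\eta_t\ge64\epsilon t\,D_\Psi$, we obtain $S_{\eta_t}(x,g)\le\epsilon_tX$.

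\emph{Case 2: $B\pi^\theta\sqrt{d/(\pi T)}\le\epsilon$.} Then $\|g\|_x^*\le8\epsilon\sqrt{T/(\pi d)}$. Since $B\pi^\theta>\epsilon_t$, we also have $(T/t)\sqrt{d/(\pi T)}<1$. Hence
\[
\eta_t\|g\|_x^*\le\frac T{8t}\sqrt{\frac d{\pi T}}\le\frac12,\qquad \eta_t(\|g\|_x^*)^2\le\frac{\epsilon T}{t\pi}=\epsilon_tX,
\]
and \eqref{eq:stab} gives $S_{\eta_t}(x,g)\le\epsilon_tX$.

Lemma~\ref{lem} now bounds the error by $24\epsilon+512\epsilon$.\qed

\subsection{Proof of Corollary~\ref{cor}}
The error bound follows from Theorem~\ref{th:up}, Proposition~\ref{pr:rate} and $\cE_T(2\Gamma_q)\le2\cE_T(\Gamma_q)$.

In case (i), both entries of \eqref{eq:E} are nondecreasing for $\pi\le d/T$ and nonincreasing afterwards. Evaluating at $\pi=d/T$ gives the formula.

For $q\ge2$, we maximize the minimum of
\[
b=L\pi^{\frac12-\frac1p}T^{-\frac12},\qquad a_1=L\pi^{1-\frac1p},\qquad a_2=B\pi^{1-\frac1s},\qquad a_3=B\pi^{\frac12-\frac1s}\sqrt{d/T}.
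\]
For $s\ge2$, $b$ is nonincreasing and each $a_i$ is nondecreasing. It follows that $\cE_T(\Gamma_q)=\min_i\sup_\pi\min(b,a_i)$; to see this, evaluate at the largest of the three maximizers. The pair $(b,a_1)$ crosses at $\pi=1/T$, with value $LT^{-\kappa/p}$.

In case (ii), $(b,a_2)$ is maximized at $\pi=\min\{1,(L/(B\sqrt T))^p\}$, and $a_3$ is constant. This gives the other three terms. In case (iii), $a_2\le a_1$, so $a_1$ can be dropped. The pair $(b,a_2)$ crosses where $\pi^{1/2+1/p-1/s}=T^{-1/2}$, with value $LT^{-\beta}$. The pair $(b,a_3)$ crosses where $\pi^{1/p-1/s}=d^{-1/2}$, with value $Ld^\gamma T^{-1/2}$.\qed

\subsection{Proof of Proposition~\ref{pr:smd}}
In one dimension, SMD subtracts $\eta g$ from $\Psi'(x)$ and clips the result to $[\Psi'(-1),\Psi'(1)]$. After a reflection we may assume $x_0\ge0$. Put
\[
\ell=\Psi'(1)-\Psi'(-1),\quad a=\Psi'(0)-\Psi'(-\tfrac12),\quad c=\frac a{2\ell},\quad M=\Big\lceil\frac{2\ell}\eta\Big\rceil,\quad \pi=\frac1{2M^p}.
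\]
Fix $\zeta\in(0,1]$. With probability $\pi$ the loss is the spike $(\zeta-M(x+1))_+$, and otherwise it is $(x+1)/2$. Both take values in $[0,1]$, and $\E|G|^p\le1$.

Call an iterate \emph{bad} if it is at least $-1/2$. One step lowers $\Psi'(x)$ by at most $\eta/2$. So any nonnegative iterate begins a run of at least $\lfloor2a/\eta\rfloor+1\ge cM$ bad iterates. If $M\ge T^{1/p}/3$, the initial run makes the fraction of bad iterates at least $cT^{-\kappa/p}/3$.

Otherwise the horizon contains at least $T/(6M)$ disjoint blocks of $3M$ steps. The first spike of a block falls among its steps $M+1,\dots,2M$ with probability at least $M\pi(1-\pi)^{2M}\ge M\pi/4$. On that event the preceding linear losses bring the iterate to $-1$, and the spike sends it to $1$. The block then contains at least $cM$ bad iterates. The expected bad fraction is thus at least $cM\pi/24\ge cT^{-\kappa/p}/48$.

Finally, $f(x)\ge(x+1)/4$, so $f$ at the average iterate is at least one eighth of the bad fraction. Since $\min f\le\zeta$, choosing $\zeta=cT^{-\kappa/p}/768$ proves the claim.\qed

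\section{Proofs for Section~\ref{sec:low}}

\subsection{Proof of Theorem~\ref{th:low}}

\noindent\textbf{1. The losses.} Fix $\pi\in(0,1]$, an integer $k\in[1,d]$ and $M>0$. Put $n=\pi T$ and
\[
\delta=\tfrac18\min\big\{1,\sqrt{d/(nk)}\big\}.
\]
For $\alpha\in\{\pm1\}^d$ let $F(x)=\ip gx$, where $g=0$ with probability $1-\pi$. Otherwise $g=M\sum_{i\in J}\varepsilon_ie_i$, where $J$ is a uniformly random $k$-subset of the coordinates and the $\varepsilon_i$ are independent signs with means $\delta\alpha_i$. The objective is $f(x)=\pi M\delta(k/d)\ip\alpha x$.

\medskip\noindent\textbf{2. The moments.} The $L^p$ norm of $\|g\|_q$ is $\pi^{1/p}Mk^{1/q}$. We also have $\|F(x)\|_{L^s}\le\pi^{1/s}MRw$ for all $x\in\S$, in either of two situations.
\begin{itemize}
\item If $\S=\B_\infty(R)$, this holds with $w=k$.
\item If $\S\subseteq\B_2(R\sqrt d)$, $k=d$ and $s<\infty$, it holds with $w=d\delta+2\sqrt{sd}$. Indeed, $\sum_i\varepsilon_ix_i$ has mean at most $\delta Rd$ in absolute value. By symmetrization and Khintchine's inequality, its centered $L^s$ norm is at most $2\sqrt s\,\|x\|_2$.
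\end{itemize}
So Assumption~\ref{as} holds with $M=\min\{\sigma\pi^{-1/p}k^{-1/q},\ B\pi^{-1/s}/(2Rw)\}$.

\medskip\noindent\textbf{3. The information in the sample.} Changing one coordinate of $\alpha$ changes the law of $(F_1,\dots,F_T)$ by Kullback--Leibler divergence
\[
\frac{nk}d\,\delta\log\frac{1+\delta}{1-\delta}\le\frac{4nk\delta^2}d\le\frac1{16}.
\]
By Pinsker's inequality, the total variation distance is at most $1/4$. Draw $\alpha$ uniformly and let $m=\E[\alpha\mid F_1,\dots,F_T]$. Then $\E|m_i|$ is the total variation distance between the laws of the sample given $\alpha_i=1$ and given $\alpha_i=-1$. By convexity it is at most $1/4$. Since $|m_i|\le1$, we get $\E\|m\|_2^2\le d/4$.

Any output has $\|\bar x_T\|_2\le R\sqrt d$, so $\E\ip\alpha{\bar x_T}=\E\ip m{\bar x_T}\ge-Rd/2$. The point $-R\alpha$ is feasible and has $\ip\alpha{-R\alpha}=-Rd$. Therefore
\begin{equation}\label{eq:low}
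\epsilon_T^*(\S)\ge\frac{\pi RMk\delta}2=\frac12\min\Big\{\sigma\pi^{1-1/p}Rk^{1-1/q}\delta,\ \ B\pi^\theta\frac{k\delta}{2w}\Big\}.
\end{equation}

\noindent\textbf{4. The choice of $k$.} Let $a=\min\{1,\sqrt{d/n}\}$.

For part 1 take $w=k=\min\{d,\max\{1,\lfloor d/n\rfloor\}\}$. Then $\delta=a/8$, and \eqref{eq:gamma} gives $Rk^{1-1/q}\delta\ge\Gamma_q(n)/16$.

For part 2 take $k=d$ and $w=d\delta+2\sqrt{sd}$. Then $Rk^{1-1/q}\delta=\Gamma_q(n)/8$ and $\sqrt d\,\delta\ge a/8$, so
\[
\frac{k\delta}w=\frac{\sqrt d\,\delta}{\sqrt d\,\delta+2\sqrt s}\ge\frac a{17\sqrt s}.
\]
In both parts, substitute into \eqref{eq:low} and take the supremum over $\pi$.\qed

\subsection{Proof of Theorem~\ref{th:cube}}
The lower bound follows from \eqref{eq:low}, with both $k$ and $w$ set to $\lfloor k\rfloor\ge k/2$.

For the upper bound, rescale to $R=1$. Apply Lemma~\ref{lem} with
\[
\psi(x)=-\sum_i\log(1-x_i^2),\qquad \nu=d,\qquad \epsilon=3\cE_T',\qquad \mu=4\epsilon/d .
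\]
Its conclusion is the bound $32\epsilon=96\cE_T'$, so it remains to verify \eqref{eq:cond}.

Fix $x$ and write $g=G(x)$. Put $X=\max\{1,(\|g\|_q/\sigma)^p\}$, $\pi=1/X$ and $A=\sigma\pi^{-1/p}$. Define $a_i=|g_i|(1-|x_i|)$. Then $\|a\|_q\le\|g\|_q\le A$. The point with coordinates $y_i=x_i+\operatorname{sgn}(g_i)(1-|x_i|)$ is feasible, so $\|a\|_1=\ip g{y-x}\le B$ by Remark~\ref{rem:as}. H\"older's inequality gives
\[
\|a\|_2\le\min\big\{B,\ B(A/B)^{q^\star/2},\ Ad^{1/2-1/q}\big\}.
\]
Let $k$ be the point of $[1,d]$ closest to $(B/A)^{q^\star}$, and let $H=\min\{Ak^{1/q^\star},B\}$. The three bounds above give $\|a\|_2\le H/\sqrt k$ when $(B/A)^{q^\star}$ is respectively below, inside and above $[1,d]$. Set $z=(T/t)\sqrt{d/(\pi Tk)}$. The definition of $\cE_T'$ gives
\[
3H\min(1,z)\le\epsilon_tX .
\]
Now suppose $B/X>\epsilon_t$.

If $z\ge1$, then $H<B$. This forces $k=d$ and $H=Ad^{1/q^\star}\ge\|g\|_1$. Hence $S_{\eta_t}(x,g)\le2\|g\|_1\le\epsilon_tX$.

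If $z<1$, then
\[
\eta_t\le\frac d{2\epsilon t}=\frac{z^2\pi k}{2\epsilon_t}\le\frac{zk}{2H}.
\]
The set $I=\{i:\eta_ta_i>1/2\}$ therefore has $|I|\le4\eta_t^2\|a\|_2^2\le z^2k$. If $k=1$, it is empty. If $k>1$, then $H=Ak^{1/q^\star}$, and $q^\star\le2$ gives $\sum_{i\in I}|g_i|\le A|I|^{1/q^\star}\le Hz$. The function $S_{\eta_t}$ is a sum over coordinates, and the local dual norm of $g_i$ is at most $a_i$. Applying \eqref{eq:stab} to each coordinate outside $I$,
\[
S_{\eta_t}(x,g)\le\eta_t\|a\|_2^2+2\sum_{i\in I}|g_i|\le\tfrac52Hz\le\epsilon_tX .
\]
This proves \eqref{eq:cond}.

For the last claim let $B=L$. At fixed $\pi$, the expression defining $\cE_T'$ is maximized over $k>0$ at $k=d\pi^{q^\star/p}$, which lies in $[1,d]$ for large $d$. Its value there is $L\min\{\pi,\ \pi^{(1-q^\star/p)/2}T^{-1/2}\}$. The best $\pi$ is $1$ if $q^\star\le p$, and $T^{-p/(p+q^\star)}$ otherwise.\qed

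\subsection{Proof of Theorem~\ref{th:round}}

\noindent\textbf{Upper bound.} Apply Lemma~\ref{lem} with $\psi(x)=-\log(1-\|x\|_2^2)$, $\nu=1$ and $\mu=8\epsilon$. Its conclusion is the bound $40\epsilon$, so we verify \eqref{eq:cond}.

Fix $x$ and write $g=G(x)$, which we may assume is nonzero. The point $y=(1-\varrho)g/\|g\|_2$ lies in $\S$. By (B2) for the unit ball and Remark~\ref{rem:as},
\[
\|g\|_x^*\le\|g\|_2-\ip gx=\varrho\|g\|_2+\ip g{y-x}\le\varrho\|g\|_2+1 .
\]
Let $X=\max\{1,\|g\|_2^p\}$ and suppose $X<1/\epsilon_t$. Then $X<1/\epsilon$. The definition of $\epsilon$ gives $\epsilon^2T\ge\max\{1,\varrho^2\epsilon^{1-2/p}\}$, so
\[
(\|g\|_x^*)^2\le2X\big(1+\varrho^2X^{2/p-1}\big)\le4\epsilon^2TX .
\]
As $\eta_t\le1/(4\epsilon t)$, we get $\eta_t(\|g\|_x^*)^2\le\epsilon_tX<1$. Moreover, $\epsilon_t<1$ implies $\epsilon t>\epsilon^2T\ge1$, so $\eta_t\le1/4$. Thus $\eta_t\|g\|_x^*\le1/2$, and \eqref{eq:stab} proves \eqref{eq:cond}.

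\medskip\noindent\textbf{Lower bound.} Theorem~\ref{th:low} with $d=1$, applied to the first coordinate, gives $\epsilon_T^*(\B_2(1))\ge T^{-1/2}/32$ in every dimension. If $T\varrho^p<1$, then $(\varrho^2/T)^{p/(p+2)}\le1/T$, and the ball suffices. Assume from now on that $T\varrho^p\ge1$.

\medskip\noindent\textbf{1. The body.} Set
\[
d=\big\lceil(T\varrho^p)^{\frac2{p+2}}\big\rceil,\qquad \pi=\Big(\frac\varrho{8\sqrt d}\Big)^p,\qquad h=1-\frac\varrho2,\qquad R=\frac12\sqrt{\frac\varrho d}.
\]
Then $\pi T\le d/8$ and $\pi\ge(\varrho^2/T)^{p/(p+2)}/128$. In $\R\times\R^d$ define the symmetric convex body
\[
\S=\big\{(z,x)\in\B_2(1):\ |z|\le h,\ \ \|x\|_\infty\le R+2(h-|z|)/\sqrt\varrho\big\}.
\]
For $(z,x)\in\B_2(1-\varrho)$, the number $u=h-|z|$ is at least $\varrho/2$, and $\|x\|_2^2\le h^2-z^2\le2u\le4u^2/\varrho$. So $\S\supseteq\B_2(1-\varrho)$. Since $h^2+\varrho/4\le1$, the body also contains the cube $\{h\}\times[-R,R]^d$.

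\medskip\noindent\textbf{2. The losses.} Write $v=2(h-z)/\sqrt\varrho\ge0$ and fix $\alpha\in\{\pm1\}^d$. With probability $1-\pi$ the loss is $(h-z)/2=\sqrt\varrho\,v/4$. With probability $\pi$ an index $i$ is drawn uniformly, and the loss is
\[
\frac{(R+\alpha_ix_i-v)_+}{2R}.
\]
Both losses are convex and take values in $[0,1]$ on $\S$, because $|x_i|\le R+v$ there. Their gradient norms are at most $1/2$ and $\sqrt{5d}/\varrho$ respectively. So $\E\|G\|_2^p\le2^{-p}+(\sqrt5/8)^p\le1$, and Assumption~\ref{as} holds. Every loss vanishes at $(h,-R\alpha)$, so $\min f=0$.

\medskip\noindent\textbf{3. The unseen signs.} Draw $\alpha$ uniformly, and let $Q$ be the fraction of indices that occur in none of the $T$ losses. Then $\E Q\ge1-\pi T/d\ge7/8$. Condition on the sample and on the method's randomness, which fixes its output $(z,x)$. The unseen signs are still uniform. For each of them, $(R+\alpha_ix_i-v)_+$ has conditional mean at least $R-v$.

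\medskip\noindent\textbf{4. The error.} The terms of $f$ for the seen indices are nonnegative, and $1-\pi\ge1/2$. So the conditional mean of $f(z,x)$ is at least
\[
\pi Q\,\frac{R-v}{2R}+\frac{\sqrt\varrho\,v}8\ \ge\ \frac{\pi Q}2,
\]
where we used $\pi/(2R)=\pi\sqrt{d/\varrho}\le\sqrt\varrho/8$. Hence
\[
\epsilon_T^*(\S)\ge\frac\pi4\ge\frac1{512}\Big(\frac{\varrho^2}T\Big)^{\frac p{p+2}} .
\]
Either this body or the ball therefore has minimax error at least $\epsilon/1024$.\qed

\end{document}
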